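\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}

\title{Short Proofs of NP-Hardness and Convergence \\ for Congestion-Aware Network Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user who moves between cellular and Wi-Fi networks shares their capacity with others and pays for every handoff. Cheung, Hou, Huang, and Southwell modeled this tradeoff as a Bayesian game. Their main results are that maximizing the social welfare is NP-hard, and that the game has an exact potential and hence the finite improvement property. In this paper, we give short proofs of these results in the original model, where network availability may depend on the user and switching costs may depend on both networks involved. For the NP-hardness, we give a direct reduction with three time slots, whose analysis is a single bound on one user's utility. It needs no structural lemma on optimal allocations, and it closes a gap in the original reduction. For the potential and the convergence, we use a single identity, valid for every prior on the mobility patterns. This second argument is shorter than the original one, but it is known for other congestion games, and we do not improve on that known form.
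\end{abstract}

\section{Introduction} \label{sec:intro}

Offloading traffic to Wi-Fi relieves a cellular network only if the users choose their networks well. A popular access point suffers from \emph{network congestion}, while a user who keeps moving to the best network of the moment accumulates \emph{switching penalties}. Cheung \emph{et al.} in \cite{cheung} captured both effects by letting each user choose a route through the networks over several time slots. Their Theorem 1 states that the centralized allocation problem is NP-hard. Their Theorems 2 and 3 state that the distributed game has an explicit exact potential and that better response updates always reach an equilibrium.

Several studies are close to the hardness result. Meyers and Schulz in \cite{meyers} classified the complexity of welfare maximization in general and network congestion games. Southwell \emph{et al.} in \cite{southwell} reduced 3-dimensional matching to a spectrum allocation problem, and \cite{cheung} starts from the same problem. In network selection, however, the users' action sets cannot be prescribed freely, as they are generated by the availabilities and the switching times. The only earlier proof that we know for this model is the one in \cite{cheung}. We keep its choice of source problem and borrow two familiar devices: one resource for each triple, as used by Lenstra \emph{et al.} in \cite{lenstra}, and costs $1$ and $2$ for compatible and incompatible pairs, as used by Crama and Spieksma in \cite{crama}.

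The potential goes back to Rosenthal in \cite{rosenthal}. Monderer and Shapley in \cite{monderer} developed the general theory of potential games, and Bayesian versions were studied in \cite{heumen,facchini}. Hart and Mas-Colell in \cite{hart} expressed a player's payoff in a cooperative game as the drop in a potential when he is removed. The shortest treatment of a congestion game under uncertainty that we know is by Cominetti \emph{et al.} in \cite[Proposition 3.2]{cominetti}. For players who participate independently at random, they observed that the expected potential minus a player's cost does not depend on his strategy.

This paper contributes the following:
\begin{itemize}
\item \emph{A simpler and complete hardness proof}: We construct instances in which no user can earn more than $13$, and all users can earn $13$ together exactly when a perfect matching exists. The only outside result used is the NP-completeness of 3-dimensional matching \cite{karp}.

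\item \emph{A short convergence proof}: We derive Theorems 2 and 3 of \cite{cheung} by removing one user. This is the argument of \cite{cominetti}, carried over to switching costs, type-dependent routes, and possibly correlated types. We claim no new idea in this part.
\end{itemize}

Section \ref{sec:model} recalls the model. Sections \ref{sec:centralized} and \ref{sec:game} state the centralized and distributed results, Section \ref{sec:compare} compares the proofs with the earlier ones, and Section \ref{sec:concl} concludes. The proofs appear in full in the Appendix.

\section{System Model} \label{sec:model}

This section collects the parts of the model in \cite{cheung} on which the theorems depend.

\subsection{Network Setting}

The networks form a set $\mc{N} = \{0,1,\ldots,N\}$, in which network $0$ stands for being \emph{idle}. Network $n$ has \emph{capacity} $\mu[n]$. A move from $n$ to $n'$ has a \emph{switching cost} $c[n,n']$ and takes a \emph{switching time} of $\delta[n,n'] \in \{0,1,2,\ldots\}$ slots. Both are zero when $n = n'$.

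\begin{assumption}[Idle network] \label{ass:idle}
We have $\mu[0] = 0$, and all non-idle networks $n,n',n''$ satisfy
\begin{align}
\delta[n,n'] + \delta[n',n''] &\geq \delta[n,0] + \delta[0,n''], \label{equ:idle_time} \\
c[n,n'] + c[n',n''] &> c[n,0] + c[0,n'']. \label{equ:idle_cost}
\end{align}
\end{assumption}

The case $n = n' = n''$ of \eqref{equ:idle_cost} forces $c[n,0] + c[0,n] < 0$. The assumption therefore has two readings. The \emph{literal} reading keeps this case and allows negative costs to and from the idle network. The \emph{nonnegative} reading requires all costs to be nonnegative and drops this one case. Our results hold under both.

\subsection{User Setting}

The users are $\mc{I} = \{1,\ldots,I\}$, the time slots are $\mc{T} = \{1,\ldots,T\}$, and there are finitely many locations. At location $l$ and time $t$, user $i$ may access a given set $\mc{M}[i,l,t] \subseteq \mc{N}$, which contains $0$. His \emph{type}, or mobility pattern, is the sequence $\bs{\theta}_i = (l[i,t], t \in \mc{T})$ of his locations, taken from a finite set $\Theta_i$. It determines his available networks $\mc{N}[i,t] = \mc{M}[i,l[i,t],t]$.

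\subsection{Network-Time Route as Action}

\begin{definition}[Feasible route] \label{def:route}
A sequence $\bs{r}_i = \bigl((n^1,t^1),\ldots,(n^Q,t^Q)\bigr)$ of points in $\mc{N} \times \mc{T}$ is a \emph{feasible route} for user $i$ of type $\bs{\theta}_i$ if $t^1 = 1$, $n^q \in \mc{N}[i,t^q]$ for all $q$, and $t^{q+1} = t^q + \delta[n^q,n^{q+1}] + 1$ for all $q < Q$.
\end{definition}

These routes form a finite nonempty set $\mc{R}_i(\bs{\theta}_i)$. We write $\mc{V}(\bs{r}_i)$ for the set of points on a route, and $C(\bs{r}_i) = \sum_{q<Q} c[n^q,n^{q+1}]$ for its total switching cost.

\subsection{Utility Function}

Consider a type profile $\bs{\theta}$ and a profile $\bs{r}$ of feasible routes. The \emph{congestion level} $\omega[(n,t),\bs{r}]$ is the number of users $j$ with $(n,t) \in \mc{V}(\bs{r}_j)$. Capacity is shared equally, so user $i$ has utility
\begin{equation} \label{equ:utility}
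U_i(\bs{r},\bs{\theta}) = \sum_{(n,t) \in \mc{V}(\bs{r}_i)} \frac{\mu[n]}{\omega[(n,t),\bs{r}]} - C(\bs{r}_i).
\end{equation}
We call the sum in \eqref{equ:utility} his \emph{throughput}.

\section{Centralized Network Allocation} \label{sec:centralized}

We begin with an operator who knows the mobility patterns and assigns all the routes.

\begin{definition}[Socially optimal allocation]
For a given $\bs{\theta}$, a profile of feasible routes is \emph{socially optimal} if no other such profile has a larger welfare $\mathbb{W}(\bs{r},\bs{\theta}) = \sum_{i \in \mc{I}} U_i(\bs{r},\bs{\theta})$.
\end{definition}

The users, networks, availabilities, and network parameters are all part of the input.

\begin{theorem} \label{thm:hard}
Under either reading of Assumption \ref{ass:idle}, it is NP-hard to compute a socially optimal allocation. This remains true with three time slots, zero switching times, and equal capacities for all non-idle networks.
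\end{theorem}

Appendix \ref{app:hard} contains the proof. The idea is to let each user name a triple through his network in the middle slot. The switching costs then steer him to the other two elements of that triple in the first and last slots, where congestion exposes any overlap with another user's triple.

\section{Distributed Network Selection Game} \label{sec:game}

We now let the users choose for themselves. Assumption \ref{ass:idle} is not needed in this section.

\subsection{Network Selection Game with Incomplete Information}

In game $\Omega$, the type profile $\bs{\theta}$ is drawn from an arbitrary common prior $p$ on $\Theta_1 \times \cdots \times \Theta_I$. A \emph{strategy} $\bs{s}_i$ assigns a route $\bs{s}_i(\bs{\theta}_i) \in \mc{R}_i(\bs{\theta}_i)$ to every type of user $i$. As in \cite{cheung}, only feasible routes are considered. A strategy profile $\bs{s}$ yields the routes $\bs{s}(\bs{\theta}) = (\bs{s}_i(\bs{\theta}_i), i \in \mc{I})$ and the expected utilities
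\begin{equation}
EU_i(\bs{s}) = \sum_{\bs{\theta}} p(\bs{\theta}) \, U_i\bigl(\bs{s}(\bs{\theta}),\bs{\theta}\bigr).
\end{equation}

\begin{definition}[Better response and equilibrium]
In a \emph{better response update}, one user changes his strategy and strictly raises his expected utility. A strategy profile that admits no such update is a pure \emph{Bayesian Nash equilibrium} (BNE).
\end{definition}

\subsection{Bayesian Potential Game}

\begin{definition}[Exact potential]
A function $\Phi(\bs{r},\bs{\theta})$ is an \emph{exact potential} if, for every $\bs{\theta}$ and $i$, any change of feasible route by user $i$ alone changes $\Phi$ and $U_i$ by the same amount. A game with such a function is a \emph{Bayesian potential game}.
\end{definition}

\begin{theorem} \label{thm:potential}
The function
\begin{equation} \label{equ:potential}
\Phi(\bs{r},\bs{\theta}) = \sum_{(n,t) \in \mc{N} \times \mc{T}} \sum_{q=1}^{\omega[(n,t),\bs{r}]} \frac{\mu[n]}{q} - \sum_{j \in \mc{I}} C(\bs{r}_j)
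\end{equation}
is an exact potential, so $\Omega$ is a Bayesian potential game.
\end{theorem}

Appendix \ref{app:potential} contains the proof. Averaging over the types gives the \emph{finite improvement property}, as we show in Appendix \ref{app:fip}.

\begin{theorem} \label{thm:fip}
For every prior, every initial strategy profile, and every updating order, better response updates in $\Omega$ end at a pure BNE after finitely many steps.
\end{theorem}

\section{Comparison with Earlier Proofs} \label{sec:compare}

\subsection{NP-Hardness}

The proof in \cite[Appendices A and B]{cheung} has two stages. The first is an exchange argument, which reroutes users through the idle network to show that some optimal allocation is free of congestion. The second imposes four restrictions on the game and identifies the feasible routes with the triples of a matching instance.

The second stage has a gap. Its restrictions (a) and (d) make every network available to every user with zero switching time. By Definition \ref{def:route}, \emph{every} sequence of three networks is then feasible. Restriction (b) nevertheless confines the users to a prescribed list of triples, and no model parameters that enforce this are given.

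Our proof specifies all the parameters and accounts for every feasible route, including those that use the idle network or stop early. It also dispenses with the first stage. The target welfare is the sum of the users' individual upper bounds, so reaching it already rules out any sharing.

\subsection{Potential and Convergence}

The proof in \cite[Appendix C]{cheung} compares two route profiles. It sorts the network-time points into four classes and then runs through seven equalities. Comparing one profile with the system without user $i$ takes one equality and no cases. This matches the argument in \cite{cominetti} but is not simpler than it.

\section{Conclusions and Future Work} \label{sec:concl}

We proved the hardness theorem of \cite{cheung} from one bound on a user's utility, and its potential and convergence theorems from one known identity. Our reduction uses two different switching costs between non-idle networks. It does not address the case of a single common cost, which is used in the simulations of \cite{cheung} and would be natural to study next.

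\appendix

\subsection{Proof of Theorem \ref{thm:hard}} \label{app:hard}

In 3-dimensional matching, we are given disjoint sets $\mc{X},\mc{Y},\mc{Z}$ of size $k$ and a set of triples $\mc{D} \subseteq \mc{X} \times \mc{Y} \times \mc{Z}$. It is NP-complete to decide whether $\mc{D}$ contains a \emph{perfect matching}, that is, $k$ pairwise disjoint triples \cite{karp}.

\emph{Construction.} Take one location, three time slots, and zero switching times. The users are the elements of $\mc{Z}$. The non-idle networks are the elements of $\mc{X} \cup \mc{D} \cup \mc{Y}$, each with capacity $5$, and $\mu[0] = 0$. Besides the idle network, user $z$ may access $\mc{X}$ in slot $1$, the triples containing $z$ in slot $2$, and $\mc{Y}$ in slot $3$. For every $d = (x,y,z) \in \mc{D}$, set
\begin{equation}
c[x,d] = c[d,y] = 1.
\end{equation}
Every other switch between distinct non-idle networks costs $2$. Entering or leaving the idle network costs $-1$ under the literal reading and $0$ under the nonnegative reading. Assumption \ref{ass:idle} holds, since both sides of \eqref{equ:idle_time} are zero, and the left side of \eqref{equ:idle_cost} is zero if $n = n' = n''$ and positive otherwise.

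\emph{Analysis.} A route with at most two non-idle points has throughput at most $10$ and cost at least $-2$, so its utility is at most $12$. A route with three non-idle points has throughput at most $15$ and cost at least $2$. Hence
\begin{equation}
U_z \leq 13,
\end{equation}
with equality exactly when user $z$ visits $x,d,y$ for some $d = (x,y,z) \in \mc{D}$ and is alone at all three points. A welfare of $13k$ is thus attainable exactly when each $z$ can be given a triple containing it, with no $x$ or $y$ used twice. This says that $\mc{D}$ contains a perfect matching. The construction takes polynomial time, and the welfare of a socially optimal allocation decides the matching instance. \hfill \IEEEQED

\subsection{Proof of Theorem \ref{thm:potential}} \label{app:potential}

Let $\Phi_{-i}$ be the expression \eqref{equ:potential} for the system without user $i$. It depends only on the other users' routes $\bs{r}_{-i}$. Removing user $i$ deletes from \eqref{equ:potential} the term $-C(\bs{r}_i)$ and, at each point $(n,t) \in \mc{V}(\bs{r}_i)$, the last term $\mu[n]/\omega[(n,t),\bs{r}]$ of the inner sum. Nothing else changes. The deleted terms are those of \eqref{equ:utility}, so
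\begin{equation} \label{equ:removal}
\Phi(\bs{r},\bs{\theta}) = U_i(\bs{r},\bs{\theta}) + \Phi_{-i}(\bs{r}_{-i}).
\end{equation}
A change of $\bs{r}_i$ therefore changes $\Phi$ and $U_i$ equally. \hfill \IEEEQED

\subsection{Proof of Theorem \ref{thm:fip}} \label{app:fip}

Let $\Psi(\bs{s}) = \sum_{\bs{\theta}} p(\bs{\theta}) \, \Phi(\bs{s}(\bs{\theta}),\bs{\theta})$. By \eqref{equ:removal}, the difference $\Psi(\bs{s}) - EU_i(\bs{s})$ does not depend on $\bs{s}_i$. Every better response update thus strictly raises $\Psi$, so no strategy profile recurs. There are finitely many profiles, so the updates reach one that admits no further update, which is a pure BNE. \hfill \IEEEQED

\end{document}
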